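# Tight Approximation Trade-offs for Robust and Quantile Monotone Submodular Maximization with Many Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust submodular maximization asks for one set that is good in each of $m$ monotone submodular scenarios. When $m$ is unrestricted, it has no polynomial-time approximation unless P = NP. We determine exactly what can be recovered by giving up some scenarios, some value, or some budget. Suppose that $k$ elements can reach a target in a fraction $p$ of the scenarios, and let $L=-\ln(1-\beta)<tp$. We give a deterministic polynomial-time algorithm that selects at most $\lceil tk\rceil$ elements and reaches $\beta$ times the target in a fraction
$$\frac{tp-L}{t-L}\,\bigl(1-e^{L-t}\bigr)$$
of the scenarios. For fixed $p,\beta,t$, any constant improvement is NP-hard, even for sensor placement with uncertain travel times. For the worst-case problem ($p=1$), a fraction $\gamma\in(0,1)$ is therefore attainable exactly when $(1-\beta)(1-\gamma)\ge e^{-t}$, assuming P ≠ NP. More generally, for every finitely supported benchmark distribution of scenario values, we find the optimal guarantee at every value level. One randomized algorithm attains all these guarantees in expectation, up to any fixed $\varepsilon>0$, under a cardinality, matroid or knapsack constraint. It rounds a linear program built from submodular inequalities.

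**Keywords:** robust optimization; submodularity; value-at-risk; hardness of approximation; sensor networks

## 1 Introduction

We consider robust submodular maximization (RSM) when the number of scenarios is part of the input. Let $V$ be a set of $n$ elements, and write $[m]=\{1,\dots,m\}$. Scenario $i\in[m]$ has a monotone submodular function $f_i:2^V\to\mathbb Q_+$ with $f_i(\emptyset)=0$. That is, the marginal contribution
$$\rho^i_j(S)=f_i(S\cup\{j\})-f_i(S)$$
is nonnegative and nonincreasing in $S$. The functions are given by value oracles. Running times are measured in $n$, $m$ and the encoding length of the numbers involved.

For a family $\mathcal X$ of feasible sets and positive scalars $\alpha_i$, Huang, Wu and Küçükyavuz (2023) study the problem
$$\max_{S\in\mathcal X}\ \min_{i\in[m]}\ f_i(S)/\alpha_i. \tag{1}$$
Unit scalars give the model of Krause et al. (2008). Taking $\alpha_i$ to be the optimal value of scenario $i$ gives the model of He and Kempe (2016). We regard the scalars as given and absorb them into the functions.

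Problem (1) belongs to a larger family. Let
$$\pi(S,\tau)=\frac1m\,\bigl|\{i\in[m]:f_i(S)\ge\tau\}\bigr|$$
be the fraction of scenarios in which $S$ reaches the level $\tau$. For $p\in(0,1]$, the quantile, or value-at-risk, problem is
$$\max\{v:\ \pi(S,v)\ge p,\ S\in\mathcal X\}. \tag{2}$$
The case $p=1$ is Problem (1). In a water network, for instance, $S$ is a set of sensor sites, a scenario is a vector of travel times, and $f_i(S)$ is the damage avoided. Problem (2) then asks for the highest protection that holds with confidence $p$.

Krause et al. (2008) prove that Problem (1) under the constraint $|S|\le k$ cannot be approximated unless P = NP. A polynomial-time method must therefore relax the budget, the value, or the number of scenarios served. This raises the following question.

> *Suppose that some set $O$ with $|O|\le k$ has $\pi(O,v)\ge p$. With $tk$ elements, in what fraction of the scenarios can one reach $\beta v$ in polynomial time?*

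Earlier work covers parts of this trade-off. The SATURATE algorithm of Krause et al. (2008) keeps the full value in all scenarios with a logarithmic $t$. Under a matroid constraint, the GENSAT algorithm of Powers et al. (2016) keeps the budget and serves a fraction $(1-1/e-\beta)/(1-\beta)$ when $p=1$. That bound follows from maximizing the average of the truncated functions $\min\{f_i,v\}$ and applying Markov's inequality. For general $p$ and $t$, the same averaging argument gives
$$\frac{p(1-e^{-t})-\beta}{1-\beta}. \tag{3}$$
The hardness of maximum coverage (Feige, 1998) shows that the GENSAT curve is tight at its two ends. To our knowledge, no matching lower bound was known between them.

The situation is different when the scenarios are few. All of them can then be brought close to $1-1/e$ of the robust optimum. This holds for constant $m$ (Chekuri et al., 2010), for $m=o(k/\log^3k)$ (Udwani, 2018), and for $m\log m=o(k)$ (Spaeh and Miyauchi, 2025). Among risk-averse models, Maehara (2015) proves inapproximability for conditional value-at-risk, and Malherbe and Scaman (2022) approach the quantile objective through a smoothed surrogate. Wu and Küçükyavuz (2019) give exact methods for a related chance-constrained covering problem.

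Huang et al. (2023) solve Problem (1) exactly by generating the submodular inequalities of Nemhauser and Wolsey (1981) for each scenario. We show that, after truncation and lifting, these inequalities also give the best possible polynomial-time guarantees.

There are two difficulties. For $p<1$, an algorithm does not know which scenarios $O$ serves, and averaging over all of them loses too much. For the lower bound, the event $f_i(S)\ge\beta v$ is not concave in the effort spent on scenario $i$. A reduction must therefore prevent a solution from gaining by a slight concentration of its budget. This issue does not arise in the tight bounds for concave coverage objectives of Dudycz et al. (2020) and Barman et al. (2021), which are the closest hardness results to ours.

Our answer to the question is the function
$$\gamma_t(p,\beta)=\begin{cases}\dfrac{tp-L}{t-L}\,\bigl(1-e^{L-t}\bigr),& tp>L,\\[2mm] 0,& tp\le L,\end{cases}\qquad L=\ln\frac1{1-\beta},\quad 0<\beta<1. \tag{4}$$
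In Section 2, we attain (4) deterministically under a cardinality constraint (Theorem 1). We also treat an arbitrary benchmark for the whole distribution of the values $f_i(O)$, under cardinality, matroid and knapsack constraints (Theorem 2). In Section 3, we prove that for fixed parameters any constant improvement is NP-hard, already for sensor placement (Theorem 3). Thus the GENSAT curve is optimal, while (3) is not optimal when $p<1$ and $tp>L$. The reduction also characterizes the threshold for every bounded nondecreasing utility, provided that single-scenario covering problems can be solved exactly (Theorem 4). Section 4 concludes.

## 2 Models and Methods

In this section, we formulate a linear relaxation, determine exactly how much independent rounding loses, and derive two algorithms.

### 2.1 A Lifted Formulation

Fix rational levels $0=v_0<v_1<\dots<v_d$, and let $\Delta$ be the set of probability vectors indexed by $0,\dots,d$. For a nonnegative vector $\nu$ with these indices, write
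$$|\nu|=\sum_\ell\nu_\ell,\qquad \bar\nu(\theta)=\sum_{\ell:\,v_\ell>\theta}\nu_\ell .$$

**Definition 1.** A *benchmark* is a rational vector $\mu\in\Delta$, viewed as a distribution on the levels. A set $O$ *meets* $\mu$ if $\pi(O,v_\ell)\ge\mu_\ell+\dots+\mu_d$ for all $\ell\in[d]$.

This is first-order stochastic dominance. The condition $\pi(O,v)\ge p$ is the case $d=1$, $v_1=v$, $\mu=(1-p,p)$.

Let $P\subseteq[0,1]^V$ be a polytope. In the following system, $\nu^i$ chooses a level for scenario $i$, and $y^{i\ell}$ is the part of $x$ that supports level $\ell$:
$$x\in P,\qquad \nu^i\in\Delta\quad(i\in[m]),\qquad \frac1m\sum_{i}\nu^i=\mu, \tag{5a}$$
$$y^{i\ell}\in\mathbb R_+^V,\qquad \sum_{\ell\in[d]}y^{i\ell}\le x\quad(i\in[m]), \tag{5b}$$
$$\sum_{j\in V}\min\{\rho^i_j(S),\,v_\ell-f_i(S)\}\,y^{i\ell}_j\ \ge\ \bigl(v_\ell-f_i(S)\bigr)\nu^i_\ell . \tag{5c}$$
Inequality (5c) is imposed for all $i$, $\ell$ and $S$ with $f_i(S)<v_\ell$. It is the truncated submodular inequality of Wolsey (1982), homogenized as in disjunctive programming (Balas, 1979).

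**Proposition 1.** *If $O$ meets $\mu$ and its incidence vector $\mathbf 1_O$ lies in $P$, then (5) is feasible.*

*Proof.* Divide $[0,1]$ into intervals of length $1/m$, assigned to the scenarios in nonincreasing order of $f_i(O)$. Divide it again into intervals of lengths $\mu_d,\dots,\mu_0$, in this order. Let $\nu^i_\ell$ be $m$ times the overlap of the intervals of $i$ and $\ell$. Since $O$ meets $\mu$, we have $f_i(O)\ge v_\ell$ whenever $\nu^i_\ell>0$.

Set $x=\mathbf 1_O$ and $y^{i\ell}=\nu^i_\ell\mathbf 1_O$. Then (5a) and (5b) hold. If $\nu^i_\ell>0$, submodularity and monotonicity give $\sum_{j\in O}\rho^i_j(S)\ge v_\ell-f_i(S)$. Truncating each term at the right-hand side preserves this inequality, which gives (5c). ∎

### 2.2 Analyses of Independent Rounding

For $t>0$, let $R_t(x)$ be the random set that contains each $j$ independently with probability $1-e^{-tx_j}$.

**Definition 2.** For $\nu,\mu\in\Delta$ and $\tau>0$, let
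$$I_\nu(c)=\int_0^c e^{-t\bar\nu(\theta)}\,d\theta,\qquad s_t(\nu,\tau)=1-\inf_{c>\tau}\frac{I_\nu(c)}{c-\tau},$$
$$\Gamma_t(\mu,\tau)=\inf\Bigl\{\sum_h\lambda_h\,s_t(\nu^h,\tau):\ \sum_h\lambda_h\nu^h=\mu\Bigr\}.$$
The last infimum ranges over finite convex combinations of points $\nu^h\in\Delta$.

Letting $c\to\infty$ shows that $s_t\ge0$. The infimum over $c$ is a buffered probability in the sense of Mafusalov and Uryasev (2018). The function $\Gamma_t$ is the convex envelope of $s_t$, and it will turn out to be the approximation threshold.

We do not need exact separation of (5c). It suffices to test the inequalities met along a random path. Given a point satisfying (5a) and (5b), define the *process of scenario $i$* as follows. It starts at $\emptyset$ and runs through phases $\ell=1,\dots,d$, each of length $t$. During phase $\ell$, element $j$ is added when an independent Poisson clock of rate $y^{i\ell}_j$ rings. The process *fails* if, at some moment of some phase $\ell$, its current set violates (5c) for $(i,\ell)$.

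The next proof adapts the Poisson clock argument of Calinescu et al. (2007). It uses the increasing order of the levels in an essential way.

**Proposition 2.** *Suppose that (5a) and (5b) hold, and that the process of scenario $i$ fails with probability at most $\delta$. Then*
$$\mathbb E\bigl(c-f_i(R_t(x))\bigr)_+\le I_{\nu^i}(c)+c\delta\qquad\text{for all }c>0. \tag{6}$$

*Proof.* We omit the index $i$. Let $D_\ell(c)$ be the expectation of $(c-f(S))_+$ at the end of phase $\ell$, counting paths that have failed as zero. Put $D_0(c)=c$.

Consider phase $\ell$, a number $c\le v_\ell$, and a current set $S$ with $f(S)<c$ on a path that has not failed. The quantity $(c-f(S))_+$ decreases at expected rate
$$\sum_j y^\ell_j\min\{\rho_j(S),c-f(S)\}\ \ge\ \frac{c-f(S)}{v_\ell-f(S)}\sum_jy^\ell_j\min\{\rho_j(S),v_\ell-f(S)\}\ \ge\ \nu_\ell\,(c-f(S)).$$
Failures only decrease the expectation further. Integrating over the phase gives
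$$D_\ell(c)\le e^{-t\nu_\ell}D_{\ell-1}(c)\qquad(c\le v_\ell).$$
For $c>v_\ell$, we have $D_\ell(c)\le D_\ell(v_\ell)+c-v_\ell$. The functions
$$c\mapsto\int_0^c\exp\Bigl(-t\sum_{\ell'\le\ell:\ v_{\ell'}>\theta}\nu_{\ell'}\Bigr)d\theta$$
satisfy both recursions with equality. Induction on $\ell$ therefore gives $D_d(c)\le I_\nu(c)$.

Failed paths contribute at most $c\delta$. By (5b), the final set of the process can be coupled to be a subset of $R_t(x)$. Monotonicity of $f$ completes the proof. ∎

**Corollary 1.** *If a random set $S$ satisfies (6) in place of $R_t(x)$, then $\Pr[f_i(S)\ge\tau]\ge s_t(\nu^i,\tau)-\delta e^t$ for every $\tau>0$.*

*Proof.* Since $c\le e^tI_{\nu^i}(c)$, Markov's inequality gives
$$\Pr[f_i(S)<\tau]\le(1+\delta e^t)\frac{I_{\nu^i}(c)}{c-\tau}$$
for all $c>\tau$. Take the infimum over $c$ and use $s_t\ge0$. ∎

Markov's inequality may look wasteful here. We show next that it loses nothing in the worst case, even when $x$ is an actual mixture of sets with the prescribed values.

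**Definition 3.** A *template* consists of a finite set $W$, a rational-valued monotone submodular function $g$ on $W$ with $g(\emptyset)=0$, and a random subset $Q\subseteq W$ with rational probabilities. Its marginal vector is $x_w=\Pr[w\in Q]$. A *mixture* selects one of finitely many templates $(W_h,g_h,Q_h)$ with rational probabilities $\lambda_h$. Its *planted value* is the random variable $g_h(Q_h)$, and its *rounded value* is $g_h(R_t(x^h))$.

**Proposition 3.** *For every benchmark $\mu$ and all $\tau,t,\varepsilon>0$, there is a mixture whose planted value has law $\mu$ and whose rounded value is at least $\tau$ with probability at most $\Gamma_t(\mu,\tau)+\varepsilon$. All its templates use one function, of the form*
$$g(X)=\frac1N\sum_{e=1}^N\max_{w\in X}c_{ew},\qquad c_{ew}\in\{v_0,\dots,v_d\}, \tag{7}$$
*where an empty maximum is zero.*

*Proof.* For a nonnegative vector $\sigma$, put $T(\sigma)=\int_0^\infty(1-e^{-t\bar\sigma(\theta)})\,d\theta$.

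*Step 1.* We show that every $\nu\in\Delta$ splits as $\nu=\sigma+\omega$ with $\sigma,\omega\ge0$ and
$$T(\sigma)\le\tau,\qquad 1-e^{-t|\omega|}\le s_t(\nu,\tau). \tag{8}$$
If $T(\nu)\le\tau$, take $\omega=0$. Otherwise, let $\omega$ consist of mass $b$ taken from the highest levels of $\nu$, so that $\bar\sigma=(\bar\nu-b)_+$. By continuity, we can choose $b$ with $T(\sigma)=\tau$. Let $c$ be the highest level in the support of $\sigma$. Then
$$\tau=\int_0^c\bigl(1-e^{-t(\bar\nu(\theta)-b)}\bigr)d\theta=c-e^{tb}I_\nu(c).$$
Hence $c>\tau$ and $I_\nu(c)/(c-\tau)=e^{-tb}$, which proves (8).

*Step 2.* Choose a combination with positive weights in Definition 2 whose value is less than $\Gamma_t(\mu,\tau)+\varepsilon/2$. Split each $\nu^h$ as in Step 1, and move a small fraction of each $\sigma^h$ into $\omega^h$. We obtain
$$T(\sigma^h)<\tau\ \text{ for all }h,\qquad \sum_h\lambda_h\bigl(1-e^{-t|\omega^h|}\bigr)<\Gamma_t(\mu,\tau)+\varepsilon/2. \tag{9}$$
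The list $(\lambda_h\sigma^h,\lambda_h\omega^h)_h$ lies in the rational polytope of lists of nonnegative vectors with sum $\mu$. Rational points are dense in this polytope, and the inequalities (9) are strict. We may therefore take all $\lambda_h,\sigma^h,\omega^h$ to be rational.

*Step 3.* Let $W=[d]\times\{0,1,\dots,N\}$ and
$$g(X)=\frac1N\sum_{e=1}^N\max\{v_\ell:\ (\ell,0)\in X\text{ or }(\ell,e)\in X\}.$$
For each $\ell\in[d]$, let $Q_h=\{(\ell,0)\}$ with probability $\omega^h_\ell$, and let $Q_h=\{\ell\}\times[N]$ with probability $\sigma^h_\ell$. Otherwise $Q_h=\emptyset$. Both sets of level $\ell$ have value $v_\ell$, so the planted value has law $\mu$.

With probability at least $e^{-t|\omega^h|}$, the set $R_t(x^h)$ contains no element $(\ell,0)$. Conditioned on this event, its value is the average of $N$ independent variables in $[0,v_d]$, each with mean $T(\sigma^h)<\tau$. For large $N$, this average reaches $\tau$ with probability at most $\varepsilon/2$. The claim follows from (9). ∎

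In these templates, a level is reached either through one large element or through many small ones. Rounding mixes the two ways. The small elements stop short of $\tau$, and the large ones appear only occasionally.

### 2.3 An Analysis of the Quantile Case

For Problem (2), the threshold has a closed form.

**Proposition 4.** *Let $d=1$, $v_1=v$ and $0<\beta<1$. Then*
$$s_t\bigl((1-z,z),\beta v\bigr)=(1-e^{L-tz})_+,\qquad \Gamma_t\bigl((1-p,p),\beta v\bigr)=\gamma_t(p,\beta).$$
*In particular, $\gamma_t(p,\beta)$ is convex in $p$ and nondecreasing in both $p$ and $t$.*

*Proof.* Scale so that $v=1$. For $\beta<c\le1$, the ratio in Definition 2 is $ce^{-tz}/(c-\beta)$, which decreases in $c$. For $c\ge1$, it is $(e^{-tz}+c-1)/(c-\beta)$, which is monotone and tends to $1$. The infimum is thus $\min\{1,e^{L-tz}\}$.

If $t\le L$, the resulting function of $z$ vanishes on $[0,1]$. Otherwise, it vanishes on $[0,L/t]$ and is concave on $[L/t,1]$. Its convex envelope replaces the second piece by the chord, which gives (4). Monotonicity in $t$ passes from $s_t$ to its envelope. ∎

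**Example 1.** For $p=t=1$, half of the robust optimum can be guaranteed in $1-2/e\approx26.4\%$ of the scenarios. For $p=1/2$, $t=1$ and $\beta=1/3$, formula (4) gives about $7.1\%$. For $p=\beta=0.9$ and $t=10$, it gives about $87.0\%$. The averaging bound (3) is negative in the last two cases.

In general, if $L<t$, then (3) and the nonzero piece of (4) are affine in $p$ and agree at $p=1$. They vanish at $p=(1-e^{-L})/(1-e^{-t})$ and at the smaller value $p=L/t$, respectively. Hence (4) is strictly larger whenever $L/t<p<1$.

### 2.4 Algorithms

We begin with Problem (2) under a cardinality constraint. Write $h_i(S)=(1-f_i(S)/v)_+$ for the relative shortfall. Algorithm 1 selects each element through a linear program, as Spaeh and Miyauchi (2025) do. It maintains a distribution with small support, following Buchbinder and Feldman (2018). The variables $z_i$ decide which scenarios to serve in each step.

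**Algorithm 1** (input $k,k',v,\beta$).

1. Let $\mathcal D$ be the distribution concentrated on $\emptyset$.
2. Repeat the following $k'$ times.
   - Maximize $\sum_iz_i$ over $z\in[0,1]^m$ and $y\in\mathbb R^V_+$ with $\sum_jy_j=k$, subject to
   $$\sum_jy_j\bigl(h_i(S)-h_i(S\cup\{j\})\bigr)\ge z_ih_i(S)\qquad(i\in[m],\ S\in\operatorname{supp}\mathcal D).$$
   - Replace $\mathcal D$ by the law of $S\cup\{j\}$, where $S\sim\mathcal D$ and $j\sim y/k$ are independent.
   - Use Carathéodory's theorem to reduce the support to at most $m+1$ sets, preserving every $\mathbb E_{\mathcal D}h_i$.
3. Return a set in the support that maximizes $\pi(S,\beta v)$.

**Theorem 1.** *Let $k,k'$ be positive integers and $t=k'/k$. Suppose that some $O$ with $|O|\le k$ has $\pi(O,v)\ge p$, where $v>0$. Algorithm 1 returns a set $S$ with $|S|\le k'$ and*
$$\pi(S,\beta v)\ge\gamma_t(p,\beta).$$
*It is deterministic and runs in time polynomial in the input size and $k'$.*

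*Proof.* Take any $y\ge\mathbf 1_O$ with sum $k$, and let $z_i$ indicate whether $f_i(O)\ge v$. As in Proposition 1, this pair is feasible in every iteration. Each optimal solution therefore has $\sum_iz_i\ge pm$.

An iteration multiplies $\mathbb E_{\mathcal D}h_i$ by at most $1-z_i/k$. Let $\bar z_i\in[0,1]$ be the average of $z_i$ over all iterations. At the end, $\mathbb E_{\mathcal D}h_i\le e^{-t\bar z_i}$. Markov's inequality and Proposition 4 give
$$\mathbb E_{\mathcal D}\,\pi(S,\beta v)\ \ge\ \frac1m\sum_i(1-e^{L-t\bar z_i})_+\ \ge\ \frac1m\sum_i\gamma_t(\bar z_i,\beta)\ \ge\ \gamma_t(p,\beta).$$
Some set in the support is at least as good as this expectation.

The linear programs have polynomial size, and their data do not involve the weights of $\mathcal D$. The reduced weights form a basic solution of a system whose matrix consists of ones and values $h_i(S)$. Each iteration thus multiplies their common denominator by an integer of polynomial length, so all numbers keep polynomial length. ∎

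For integer-valued functions, the optimal target in (2) need not be known. Binary search applies, because a linear program with value below $pm$ certifies that the current target is too high.

We now treat general benchmarks. We use swap rounding (Chekuri et al., 2010) in the following form. Given a point $x'$ of a matroid polytope, it samples an independent set $S$ in polynomial time. For every monotone submodular $g$, the expectation $\mathbb Eg(S)$ is at least the expected value of $g$ under independent sampling with marginals $x'$.

**Theorem 2.** *Fix $\varepsilon>0$ and a rational $t>0$. Consider either of the following settings.*

1. *$\mathcal X=\{S:|S|\le k\}$, and the output may have $\lceil tk\rceil$ elements.*
2. *$t=1$, $\mathcal X$ is given by a matroid or by one knapsack constraint, and the output must lie in $\mathcal X$.*

*Given a benchmark $\mu$ that is met by some $O\in\mathcal X$, a randomized polynomial-time algorithm returns a set $S$ with*
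$$\mathbb E\,\pi(S,\tau)\ge\Gamma_t(\mu,\tau)-\varepsilon\qquad\text{for all }\tau>0.$$

*Proof.* Fix a small rational $\delta>0$. We generate constraints only until rounding becomes possible, in the manner of Carr et al. (2000).

*Constraint generation.* The ellipsoid method finds a point of (5), or declares it infeasible, with polynomially many separation calls (Grötschel et al., 1988). Let $C$ bound the total number of calls made by our algorithm. We answer a call as follows.

- Check (5a) and (5b), and return a violated constraint if there is one.
- Otherwise, simulate the process of each scenario $\lceil\delta^{-1}\ln(C/\delta)\rceil$ times. If a run fails, return the violated inequality (5c).
- If no run fails, stop and accept the point.

A run visits at most $n+1$ sets. It can be sampled with exponentially small error in total variation, which we absorb into $\varepsilon$.

All returned inequalities belong to (5), so we obtain a point whenever (5) is feasible. With probability at least $1-\delta$, we never accept a point at which some process has failure probability above $\delta$. In that event, Proposition 2 applies to every scenario.

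*Cardinality and matroid constraints.* Let $P$ be the convex hull of the feasible incidence vectors. System (5) is feasible by Proposition 1. The vector $x'_j=\min\{1,tx_j\}$ lies in the matroid polytope of the allowed outputs, and $x'_j\ge1-e^{-tx_j}$. Apply swap rounding to $x'$. Taking $g=\min\{f_i,c\}$ shows that the output satisfies (6). By Corollary 1 and (5a), the expected value of $\pi(S,\tau)$ is at least
$$\frac1m\sum_is_t(\nu^i,\tau)-\delta e^t\ \ge\ \Gamma_t(\mu,\tau)-\delta e^t .$$
The possibility of accepting a bad point costs a further $\delta$.

*Knapsack constraint.* Let the constraint be $\sum_{j\in S}a_j\le b$ with $a\ge0$, and let $K=\lceil\delta^{-3}\rceil$. If a feasible set of at most $K$ elements meets $\mu$, return it. This suffices because decomposing $\mu$ into point masses gives $\Gamma_t(\mu,\tau)\le\bar\mu(\tau)$. Indeed, $s_t$ vanishes at a point mass on a level at most $\tau$.

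Otherwise, enumerate the feasible sets $H$ of size $K$. For each, put
$$a^*=\min_{j\in H}a_j,\qquad a'_j=\min\{a_j,a^*\},\qquad B=b-\sum_{j\in H}(a_j-a^*)\ \ge\ Ka^*.$$
Let $P$ consist of the points $x\in[0,1]^V$ with $a'\cdot x\le B$ and with $x_j=0$ whenever $j\notin H$ and $a_j>a^*$. When $H$ consists of the $K$ most expensive elements of $O$, we have $\mathbf 1_O\in P$. Constraint generation with phases of length $1-\delta$ therefore yields a point $x$ for at least one $H$.

Draw $R=R_{1-\delta}(x)$. This set is feasible if $a'(R)\le B$. The variable $a'(R)$ has mean at most $(1-\delta)B$ and variance at most $a^*B\le B^2/K$. By Chebyshev's inequality, $R$ is infeasible with probability at most $\delta$, and in that case we return $\emptyset$. Definition 2 gives $1-s_{1-\delta}\le e^\delta(1-s_1)$. Corollary 1 now gives the claim with total loss $O(\delta)$. ∎

For a prescribed level $\tau$, the best of $O(1/\varepsilon)$ independent runs satisfies $\pi(S,\tau)\ge\Gamma_t(\mu,\tau)-2\varepsilon$ with probability at least $2/3$.

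## 3 Matching Lower Bounds for a Class of Sensor Placement Problems

In this section, we show that the guarantees of Section 2 cannot be improved, even in the application that motivates Huang et al. (2023).

### 3.1 A Model for Sensor Placement with Uncertain Travel Times

In the outbreak detection model of Leskovec et al. (2007), a contaminant enters a network at a random source. It causes damage until it reaches a sensor, and the objective is the expected damage avoided. Huang et al. (2023) let the travel times depend on the scenario.

We need only a simple network. There are $N$ equally likely sources, and an arc leads from each source $e$ to each candidate site $j\in V$. Detection at time $\theta$ causes damage $\min\{\theta,v_d+1\}$. In scenario $i$, the travel time on arc $(e,j)$ is $v_d+1-c^i_{ej}$, where $c^i_{ej}\in\{v_0,\dots,v_d\}$. The expected damage avoided is
$$f_i(S)=\frac1N\sum_{e=1}^N\max_{j\in S}c^i_{ej}. \tag{10}$$
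When the levels are $0$ and $1$, every travel time is $1$ or $2$.

### 3.2 Hardness Results

A *projection game* has a distribution on pairs of questions $(u,r)$, answer sets $\mathcal A$ and $\mathcal B$, and maps $P_{ur}:\mathcal A\to\mathcal B$. Its value is the maximum probability that $P_{ur}(a_u)=b_r$, over all assignments of answers $a_u$ and $b_r$ to the questions. We rely on two published results.

- There is a constant $c_0>0$ such that it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $c_0$ of the clauses. This holds when every clause has three distinct variables and every variable occurs in five clauses (Feige, 1998).
- If a two-prover game has value at most $1-c$, its $\kappa$-fold parallel repetition has value at most $2^{-c'\kappa}$. Here $c'>0$ depends only on $c$ and the sizes of the answer sets (Raz, 1998).

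We also need a mixing property, which stops a solution from concentrating its budget. We obtain it from blank questions, a device of Feige and Kilian (2000).

**Lemma 1.** *Fix $\eta>0$ and an integer $M\ge2$. It is NP-hard to distinguish projection games of value $1$ from those of value at most $\eta$, even under the following conditions.*

1. *The answer sets have constant size, and $u$ is uniform on a set $U$.*
2. *The probabilities $\Pr[r]$ and $\Pr[u\mid r]$ have a polynomially bounded common denominator.*
3. *Every $\psi:U\to\mathbb R$ satisfies $\mathbb E_r\bigl(\mathbb E[\psi(u)\mid r]-\mathbb E\psi\bigr)^2\le\mathbb E\psi^2/M$.*

*Proof.* Take a formula as above, with $n_0$ clauses. In the base game, $u$ is a uniform clause, and its answer is one of its seven satisfying assignments. With probability $1/M$, the question $r$ is a uniform variable of $u$, and $P_{ur}$ reads that variable. Otherwise, $r$ is a fixed blank symbol and $P_{ur}\equiv0$. The value is $1$ for satisfiable formulas and at most $1-c_0/(3M)$ in the other case.

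If $\mathbb E\psi=0$, the conditional expectation of $\psi$ vanishes at the blank question. Jensen's inequality on the other questions gives condition 3. Equivalently, let $E$ be the operator $\psi\mapsto\mathbb E[\psi\mid r]$. Then $E^*E$ fixes the constants, and its other eigenvalues lie in $[0,1/M]$.

This spectral property is preserved by tensor powers, so condition 3 survives parallel repetition. A constant number $\kappa$ of repetitions reduces the value in the unsatisfiable case to at most $\eta$. Finally, $(15Mn_0)^\kappa$ is a common denominator. ∎

Given such a game, set $V=U\times\mathcal A$ and $k=|U|$. For $S\subseteq V$, write $S_u=\{a:(u,a)\in S\}$.

Fix an integer $D\ge2$. An *owner map* $o$ at a question $r$ is drawn in two steps. First, draw $u_1,\dots,u_D$ independently from the law of $u$ given $r$. Second, each $b\in\mathcal B$ independently chooses a uniform index $e\in[D]$ and sets $o(b)=u_e$. We say that $S$ *serves* $b$ under $o$ if
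$$b\in P_{o(b),r}(S_{o(b)}).$$
This is a randomized form of the partition systems of Lund and Yannakakis (1994) and Feige (1998).

**Lemma 2.** *For all $t>0$ and $\delta\in(0,1)$, there are constants $D,M,\eta$ with the following property. Suppose that the game has value at most $\eta$, that $|S|\le tk$, and that $q\in[0,1]$. Draw $r$, and let $H\subseteq\mathcal B$ contain each answer independently with probability $q$. Then, with probability at least $1-\delta$ over $(r,H)$,*
$$\Pr_o[S\text{ serves no answer in }H]\ge e^{-tq}-\delta .$$

*Proof.* Call $u$ *heavy* if $|S_u|>K$, where $K$ is chosen below. Put $S'_u=\emptyset$ for heavy $u$, and $S'_u=S_u$ otherwise. Define
$$\Lambda_{ur}=P_{ur}(S'_u),\qquad \xi_r(b)=\Pr[b\in\Lambda_{ur}\mid r],\qquad \xi_r(H)=\sum_{b\in H}\xi_r(b).$$

Consider the following randomized answers. Answer $u$ by a uniform element of $S'_u$. Answer $r$ by drawing $u'$ given $r$ and taking a uniform element of $\Lambda_{u'r}$. Use an arbitrary answer when the relevant set is empty. These answers succeed with probability at least $\mathbb E|\Lambda_{ur}\cap\Lambda_{u'r}|/K^2$. Hence
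$$\mathbb E_r\sum_b\xi_r(b)^2=\mathbb E|\Lambda_{ur}\cap\Lambda_{u'r}|\le K^2\eta. \tag{11}$$

Call a tuple $(u_1,\dots,u_D)$ *bad* if it contains a heavy question or if two of its sets $\Lambda_{u_er}$ intersect. Let $\zeta(r)$ be the probability of a bad tuple given $r$. At most a fraction $t/K$ of the questions in $U$ are heavy, so (11) gives
$$\mathbb E\zeta(r)\le Dt/K+D^2K^2\eta .$$

Put $Z=\sum_e|\Lambda_{u_er}\cap H|$. Given a tuple that is not bad, $S$ serves no answer in $H$ with probability exactly $(1-1/D)^Z$. For fixed $(r,H)$, the mean of $Z$ over all tuples is $D\xi_r(H)$. Jensen's inequality gives
$$\Pr_o[S\text{ serves no answer in }H]\ \ge\ (1-1/D)^{D\xi_r(H)}-\zeta(r)\ \ge\ e^{-\xi_r(H)}-\frac1D-\zeta(r). \tag{12}$$
The last step uses $(1-1/D)^{Dx}\ge e^{-x}\bigl(1-x/(D-1)\bigr)$ and $xe^{-x}\le1/e$.

Next,
$$e^{-tq}-e^{-\xi_r(H)}\ \le\ (\xi_r(H)-tq)_+\ \le\ |\xi_r(H)-q\,\xi_r(\mathcal B)|+(\xi_r(\mathcal B)-t)_+ .$$
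Answers enter $H$ independently, so by (11) the first term has expectation at most $K\sqrt\eta$. For the second term, we have $\xi_r(\mathcal B)\le\mathbb E[\,|S'_u|\mid r]$ and $\mathbb E|S'_u|\le t$. Condition 3 of Lemma 1 bounds its expectation by $K/\sqrt M$.

The expected amount by which the left side of (12) falls short of $e^{-tq}$ is therefore at most
$$\frac1D+\frac{Dt}K+D^2K^2\eta+K\sqrt\eta+\frac K{\sqrt M}.$$
Choose $D$, then $K$, and then $M$ and $\eta$, so that this is at most $\delta^2$. Markov's inequality completes the proof. ∎

The next proposition turns any loss under independent rounding into a hardness gap.

**Proposition 5.** *Fix a mixture of templates, $t>0$ and $\varepsilon\in(0,1)$. There is a $\delta>0$ such that the following cases are NP-hard to distinguish, even when $k$ exceeds any prescribed constant.*

- *Yes: for some $O$ with $|O|=k$, the value $f_i(O)$ at a uniform $i\in[m]$ has the law of the planted value.*
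- *No: for every $S$ with $|S|\le(t+\delta)k$ and every nondecreasing $\varphi:\mathbb R_+\to[0,1]$,*
$$\frac1m\sum_i\varphi(f_i(S))\le\mathbb E\,\varphi\bigl(g_h(R_t(x^h))\bigr)+\varepsilon .$$

*Moreover, $n=O(k)$. Each $f_i$ has the form $f_i(S)=g_h\bigl(\bigcup_{j\in S}C_{ij}\bigr)$, where only a constant number of the sets $C_{ij}\subseteq W_h$ are nonempty.*

*Proof.* Choose $\delta\in(0,1)$ with $3|W_h|\delta\le\varepsilon$ for all $h$. Take the constants of Lemma 2 for the pair $(t+\delta,\delta)$, and a game from Lemma 1. Starting from disjoint copies of the formula makes $k$ as large as required.

Draw a scenario as follows.

1. Draw a template $h$ and, independently, a question $r$.
2. For each $b\in\mathcal B$, draw an independent copy $Q^b$ of $Q_h$. Put $H_w=\{b:w\in Q^b\}$.
3. For each $w\in W_h$, draw an independent owner map $o_w$ at $r$.

The function of this scenario is $f(S)=g_h(X(S))$, where
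$$X(S)=\{w\in W_h:\ S\text{ serves an answer in }H_w\text{ under }o_w\}.$$
We have $X(S)=\bigcup_{j\in S}X(\{j\})$, so $f$ is monotone submodular and has the stated form. It depends on at most $|W_h|D|\mathcal A|$ elements.

The experiment makes a constant number of draws. By condition 2 of Lemma 1, the probabilities of its outcomes have a polynomially bounded common denominator. Listing the outcomes with multiplicity gives polynomially many equally likely scenarios.

Suppose that the game has value $1$, with answers $a_u$ and $b_r$. Let $O=\{(u,a_u):u\in U\}$. Under every owner map at $r$, this set serves exactly the answer $b_r$. Thus $X(O)=Q^{b_r}$, which proves the Yes case.

Suppose that the game has value at most $\eta$, and fix $S$ and $h$. Each $H_w$ contains the answers independently with probability $x^h_w$. Except with probability $|W_h|\delta$ over the first two steps, the conclusion of Lemma 2 holds for all $w$.

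Condition on such an outcome. The owner maps are independent, so the events $w\in X(S)$ are independent, and
$$\Pr[w\in X(S)]\le1-e^{-(t+\delta)x^h_w}+\delta\le1-e^{-tx^h_w}+2\delta .$$
We can therefore couple the sets so that $X(S)\subseteq R_t(x^h)$, except with probability $2|W_h|\delta$. Monotonicity of $\varphi\circ g_h$ proves the No case. ∎

**Theorem 3.** *Fix the levels, a benchmark $\mu$, and $\tau,t,\varepsilon>0$. For sensor placement instances (10), the following cases are NP-hard to distinguish.*

- *Some set of $k$ sites meets $\mu$.*
- *Every set $S$ of at most $\lceil tk\rceil$ sites has $\pi(S,\tau)\le\Gamma_t(\mu,\tau)+\varepsilon$.*

*This holds even when the number of sources is constant and each scenario depends on a constant number of sites.*

*Proof.* Apply Proposition 5 to the mixture of Proposition 3, each with error $\varepsilon/2$. Let $\varphi$ be the indicator of $[\tau,\infty)$, and take $k\ge1/\delta$. Substituting $X=\bigcup_{j\in S}C_{ij}$ into (7) gives a function of the form (10). ∎

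A cardinality constraint is both a matroid and a knapsack constraint. Hence, unless NP ⊆ BPP, Theorem 2 cannot be improved by a constant at any single level, for any benchmark, in either of its settings. For Problems (1) and (2), we obtain a dichotomy.

**Corollary 2.** *Fix rational $p\in(0,1]$, $\beta,\gamma\in(0,1)$ and $t>0$. Suppose that we are given $k$ and $v>0$, with the promise that some $O$ with $|O|\le k$ has $\pi(O,v)\ge p$. Finding a set $S$ with*
$$|S|\le\lceil tk\rceil\qquad\text{and}\qquad\pi(S,\beta v)\ge\gamma$$
*takes deterministic polynomial time if $\gamma\le\gamma_t(p,\beta)$, and is NP-hard otherwise. For $p=1$, the condition for tractability is*
$$(1-\beta)(1-\gamma)\ge e^{-t}.$$

*Proof.* Combine Theorem 1, Proposition 4 and Theorem 3. ∎

We note three consequences. First, the hardness for $p=1$ covers both variants of RSM. In the Yes case with $v=1$, every scenario has individual optimum $1$, so the two scalings coincide.

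Second, for $p=1$ the bound already holds with $m=O(k)$, unless NP ⊆ BPP. Sampling $O(n/\varepsilon^2)=O(k)$ scenarios preserves the Yes case. By Hoeffding's inequality, it also preserves $\pi(S,\beta v)$ to within $\varepsilon$ for all $2^n$ sets with high probability. Thus, with a sufficiently large linear number of scenarios, the factor $1-1/e-\varepsilon$ can be guaranteed in only an $O(\varepsilon)$ fraction of them. With $m\log m=o(k)$, it can be guaranteed in all of them.

Third, extra budget restores confidence at different rates in Problems (1) and (2). For fixed $\beta$, the unavoidable loss $p-\gamma_t(p,\beta)$ decays exponentially in $t$ when $p=1$. For $p<1$, it is asymptotic to $(1-p)L/t$.

### 3.3 An Extension to General Utilities

Proposition 5 is not limited to threshold objectives. For a nondecreasing $\varphi:\mathbb R_+\to[0,1]$, let
$$\Gamma^\varphi_t(\mu)=\inf\ \mathbb E\,\varphi\bigl(g_h(R_t(x^h))\bigr),$$
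where the infimum ranges over mixtures whose planted value stochastically dominates $\mu$. A *single-scenario solver* minimizes a linear function over $\{S:f_i(S)\ge v_\ell\}$ for given $i$ and $\ell$, or reports that this family is empty.

**Theorem 4.** *Fix $\varphi$, the levels, a benchmark $\mu$, and $t,\varepsilon>0$. Suppose that some set of at most $k$ elements meets $\mu$. With a single-scenario solver, a randomized polynomial-time algorithm returns a set $S$ with $|S|\le tk+\sqrt{tk/\varepsilon}$ and*
$$\mathbb E\,\frac1m\sum_i\varphi(f_i(S))\ge\Gamma_t^\varphi(\mu)-\varepsilon .$$
*Exceeding $\Gamma^\varphi_t(\mu)+\varepsilon$ with this many elements is NP-hard, even on instances that have a polynomial-time single-scenario solver.*

*Proof.* Let $\mathcal K_i=\operatorname{conv}\{(\mathbf 1_Q,\mathbf e_\ell):f_i(Q)\ge v_\ell,\ 0\le\ell\le d\}$, where $\mathbf e_\ell$ is a unit vector. The solver optimizes linear functions over $\mathcal K_i$. By the equivalence of optimization and separation (Grötschel et al., 1988), we can find a rational solution of
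$$\sum_jx_j\le k,\qquad (x,\nu^i)\in\mathcal K_i\quad(i\in[m]),\qquad \frac1m\sum_i\nu^i=\mu .$$
The proof of Proposition 1 shows that a solution exists.

Rational convex decompositions of the points $(x,\nu^i)$ define templates with functions $f_i$ and common marginal vector $x$. The planted value of their uniform mixture dominates $\mu$. Hence $R_t(x)$ has expected average utility at least $\Gamma^\varphi_t(\mu)$. Its size has mean and variance at most $tk$, so it exceeds the stated bound with probability at most $\varepsilon$. In that case, return $\emptyset$.

For hardness, choose a mixture within $\varepsilon/2$ of the infimum. Apply Proposition 5 with error $\varepsilon/2$, and take $k$ large enough that $\sqrt{tk/\varepsilon}\le\delta k$. Each scenario depends on a constant number of elements, so enumeration implements the solver. ∎

## 4 Conclusion

We determine the polynomial-time trade-off between value, confidence and budget for monotone submodular maximization with an unrestricted number of scenarios. Linear programs built from scenario-wise submodular inequalities attain it. For fixed parameters, any constant improvement is NP-hard, even for sensor placement instances in which each scenario is easy on its own.

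Two questions remain. For general utilities, our threshold is not explicit, and we do not know whether value oracles can replace the solver in Theorem 4. It would also be useful to determine the trade-off for each fixed ratio $m/k$, between the few-scenario regime and the one settled here.

## References

Balas, E. (1979). Disjunctive programming. *Annals of Discrete Mathematics*, 5:3–51.

Barman, S., Fawzi, O., and Fermé, P. (2021). Tight approximation guarantees for concave coverage problems. In *STACS*.

Buchbinder, N. and Feldman, M. (2018). Deterministic algorithms for submodular maximization problems. *ACM Transactions on Algorithms*, 14(3).

Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. (2007). Maximizing a submodular set function subject to a matroid constraint. In *IPCO*.

Carr, R. D., Fleischer, L. K., Leung, V. J., and Phillips, C. A. (2000). Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*.

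Chekuri, C., Vondrák, J., and Zenklusen, R. (2010). Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*.

Dudycz, S., Manurangsi, P., Marcinkowski, J., and Sornat, K. (2020). Tight approximation for proportional approval voting. In *IJCAI*.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652.

Feige, U. and Kilian, J. (2000). Two-prover protocols: Low error at affordable rates. *SIAM Journal on Computing*, 30(1):324–346.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

He, X. and Kempe, D. (2016). Robust influence maximization. In *KDD*, pages 885–894.

Huang, H.-Y., Wu, H.-H., and Küçükyavuz, S. (2023). Mixed-integer programming for a class of robust submodular maximization problems. arXiv preprint.

Krause, A., McMahan, H. B., Guestrin, C., and Gupta, A. (2008). Robust submodular observation selection. *Journal of Machine Learning Research*, 9:2761–2801.

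Leskovec, J., Krause, A., Guestrin, C., Faloutsos, C., VanBriesen, J., and Glance, N. (2007). Cost-effective outbreak detection in networks. In *KDD*, pages 420–429.

Lund, C. and Yannakakis, M. (1994). On the hardness of approximating minimization problems. *Journal of the ACM*, 41(5):960–981.

Maehara, T. (2015). Risk averse submodular utility maximization. *Operations Research Letters*, 43(5):526–529.

Mafusalov, A. and Uryasev, S. (2018). Buffered probability of exceedance: Mathematical properties and optimization. *SIAM Journal on Optimization*, 28(2):1077–1103.

Malherbe, C. and Scaman, K. (2022). Robustness in multi-objective submodular optimization: A quantile approach. In *ICML*.

Nemhauser, G. L. and Wolsey, L. A. (1981). Maximizing submodular set functions: Formulations and analysis of algorithms. *Annals of Discrete Mathematics*, 11:279–301.

Powers, T., Bilmes, J., Wisdom, S., Krout, D. W., and Atlas, L. (2016). Constrained robust submodular optimization. In *NIPS Workshop on Optimization for Machine Learning*.

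Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803.

Spaeh, F. and Miyauchi, A. (2025). An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale. arXiv:2505.09525.

Udwani, R. (2018). Multi-objective maximization of monotone submodular functions with cardinality constraint. In *NeurIPS*. arXiv:1711.06428.

Wolsey, L. A. (1982). An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4):385–393.

Wu, H. and Küçükyavuz, S. (2019). Probabilistic partial set covering with an oracle for chance constraints. *SIAM Journal on Optimization*, 29(1):690–718.
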